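# Fixed-Game Lower Bounds for the Last Iterate of Scale-Invariant Regret Matching⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

IREG-PRM⁺ and IRO-PRM⁺ are parameter-free, scale-invariant forms of predictive Regret Matching⁺. In every zero-sum matrix game their duality gaps are square summable, which gives an $O(\sqrt T)$ cumulative gap and an $O(T^{-1/2})$ best iterate. We show that both exponents are optimal even when the constants may depend on the game and the initialization. For each dynamics, with simultaneous updates and zero initial regrets, we construct one $10\times10$ game with the following property. For every positive square-summable sequence $(\beta_t)$ whose reciprocals have bounded increments, some initial strategy makes the gap at round $t$ equal to $\Theta(\beta_t)$. In particular, a single run can have cumulative gap $\Theta(\sqrt T/\log T)$, and no last-iterate rate holds for all runs in this game. The game has multiple equilibria, and the initial strategy is tuned to the sequence. The same rates occur from uniform initial strategies in a $9\times9$ game that depends on the sequence.

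## 1 Introduction

Solvers based on counterfactual regret minimization commonly use Regret Matching⁺ (RM⁺), which needs neither a step size nor the scale of the payoffs (Zinkevich et al., 2007; Tammelin, 2014). Zhang et al. (2025) kept both features in an extragradient variant, IREG-PRM⁺, whose regret vector never loses Euclidean norm. Anonymous (2026) proved last-iterate convergence for this dynamics and for its single-call counterpart, IRO-PRM⁺. That paper also bounded the cumulative duality gap of IREG-PRM⁺ by $O(\sqrt T)$ and left a linear rate open.

There are good reasons to expect the $O(\sqrt T)$ bound to be loose. Its constant may depend on the entire instance, and matrix games satisfy a linear error bound. This error bound makes extragradient and optimistic gradient methods with small constant steps converge linearly in every fixed matrix game (Tseng, 1995; Wei et al., 2021). Both RM⁺ dynamics also converge linearly under nondegeneracy and step-size conditions (Li & Huang, 2026a;b). In all these cases the cumulative gap is bounded.

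We show that the exponent $1/2$ is nevertheless optimal. The upper bounds come from square summability of the gaps, and we realize every sufficiently regular square-summable rate in one fixed game. The game does not change with the horizon or with the rate. Only one mixing probability in the first round changes.

The construction exploits how these learners adapt. They correct an excessive step size by accumulating squared prediction errors, so an oscillation with small, square-summable amplitude can leave the step size excessive forever. We sustain such an oscillation against a face of the simplex. Its amplitude shrinks slowly, but grows whenever one special action is played. Since the oscillation is unstable, the initial strategy can encode all the rounds in which this happens.

Our contributions are as follows. First, we prove the realization theorem for both dynamics. Second, we deduce that the attainable nonincreasing lower bounds on the best iterate are exactly the square-summable ones, and that the last iterate has no rate even within one game. Third, we transfer the examples to uniform initialization by letting the game depend on the rate.

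## 2 Related Literature

**Upper bounds for increasing-regret dynamics.** Zhang et al. (2025) give the $O(T^{-1/2})$ best-iterate bound for IREG-PRM⁺. Square summability of the gaps is proved by Anonymous (2026) for IREG-PRM⁺ and by Sullins & Kash (2026) for IRO-PRM⁺. Table 1 compares the consequences with our results.

*Table 1: Upper bounds hold for every run in every matrix game. Each lower bound holds for some initial strategy in the game of Theorem 5.1. Here $\psi$ is any prescribed positive sequence tending to zero.*

| Quantity | Upper bound | Lower bound, all $T$ | Lower bound, infinitely many $T$ |
|---|---|---|---|
| Cumulative gap | $o(\sqrt T)$ | $\Omega(\sqrt T/\log T)$ | $\psi_T\sqrt T$ |
| Best-iterate gap | $o(1/\sqrt T)$ | $\Omega(1/(\sqrt T\log T))$ | $\psi_T/\sqrt T$ |
| Last-iterate gap | $o(1)$ | $\Omega(1/(\sqrt T\log T))$ | $\psi_T$ |

**Local linear rates.** Li & Huang (2026a) prove a local linear rate for IREG-PRM⁺ at a unique equilibrium, provided the normalized limiting step size is below $1$. Li & Huang (2026b) treat IRO-PRM⁺ at strictly complementary limits, with threshold $1/\sqrt3$. Our periodic orbits arise just above these two thresholds, and our limits are not strictly complementary.

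**Lower bounds in games.** Golowich et al. (2020) prove an $\Omega(T^{-1/2})$ last-iterate bound for a class containing extragradient. Cai et al. (2024) exclude game-independent last-iterate rates for a class containing optimistic multiplicative weights. Their hard instances depend on the horizon, so they are compatible with fast convergence on each instance. Our bounds hold along a single infinite run.

**Dynamical ideas.** Prescribing itineraries near a homoclinic orbit goes back to Smale (1967), and our nested-interval argument is of the kind used by Li & Yorke (1975). Creating complicated dynamics by placing a switching boundary beside a periodic orbit is the idea behind border-collision bifurcations (Nusse & Yorke, 1992). We prove the statements we need directly.

## 3 Preliminaries

**Games and gaps.** The row player maximizes $x^\top Ay$ and the column player minimizes it, each over a probability simplex. The duality gap of the profile played at round $t$ is
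$$\mathrm{Gap}_t=\max_j(Ay^t)_j-\min_j(A^\top x^t)_j .$$
All runs use simultaneous updates and zero initial regrets.

**The known upper bound.** For both dynamics and every matrix game,
$$\sum_{t\ge1}\mathrm{Gap}_t^2<\infty .\tag{1}$$
See Anonymous (2026, Eq. (14)) and Sullins & Kash (2026, Theorem 2 and Appendix F). Applying Cauchy–Schwarz to a tail of this series gives the upper bounds in Table 1. Our lower bounds do not use (1).

**Admissible rates.** A positive sequence $(\beta_t)$ is *admissible* if
$$\sum_t\beta_t^2<\infty,\qquad \sup_t|1/\beta_{t+1}-1/\beta_t|<\infty .$$

**Other notation.** We write $[\cdot]_+$ for the coordinatewise positive part, $e_j$ for a standard basis vector, and $\nu\cdot Q=\operatorname{Re}(\bar\nu Q)$ for $\nu,Q\in\mathbb C$.

## 4 Predictive RM⁺ Dynamics and the Hard Game

### 4.1 Common learner update

Our games satisfy $A^\top=-A$, and both players start from the same strategy $z^1$. They then share one regret vector $q^t$ and one strategy $z^t$, and the realized payoff is zero. In particular, $\mathrm{Gap}_t=2\max_j(Az^t)_j$.

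The first round gives $q^2=[Az^1]_+$, which is nonzero in our games. For $t\ge2$,
$$p^t=[q^t+m^t-\gamma_t\mathbf 1]_+,\qquad z^t=\frac{p^t}{\|p^t\|_1},\qquad q^{t+1}=[q^t+Az^t+\delta_t\mathbf 1]_+ .\tag{2}$$
Here $\gamma_t$ is the unique scalar with $\|p^t\|_2=\|q^t\|_2$, and
$$\delta_t=\langle m^t,z^t\rangle-\gamma_t=\frac{\langle p^t-q^t,p^t\rangle}{\|p^t\|_1}=\frac{\|p^t-q^t\|_2^2}{2\|p^t\|_1}.\tag{3}$$
This is the form of the update in Anonymous (2026, Lemma B.4), which also shows that $\|q^t\|_2$ is nondecreasing. The shift is unique and locally bounded, hence continuous in $(q^t,m^t)$.

IREG-PRM⁺ uses the extragradient prediction $m^t=Aq^t/\|q^t\|_1$. IRO-PRM⁺ uses the optimistic prediction $m^t=Az^{t-1}$.

### 4.2 The game

There are eight *core* actions $0,\dots,7$. We call action $0$ the *wall* and action $7$ the *pump*. For $0<\varepsilon<1/9$, define
$$b=(1,\varepsilon,\varepsilon,-2\varepsilon,\varepsilon,\varepsilon,-\varepsilon,0),\qquad c=\tfrac12(0,1,-1,0,1,-1,0,0),\qquad h=(1+9\varepsilon^2)e_0-b .$$
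These vectors are pairwise orthogonal, and
$$\|b\|_2^2=1+9\varepsilon^2,\quad \|c\|_2^2=1,\quad \|h\|_2^2=9\varepsilon^2(1+9\varepsilon^2),\quad \langle h,\mathbf 1\rangle=-\varepsilon(1-9\varepsilon).$$
The *position* of $q\in\mathbb R^8$ is $Z(q)=\langle b,q\rangle+i\langle c,q\rangle$, and its *amplitude* is $a(q)=\langle h,q\rangle$. They determine the wall coordinate:
$$(1+9\varepsilon^2)\,q_0=\operatorname{Re}Z(q)+a(q).\tag{4}$$

Given $\sigma,\mu,\theta>0$ and $\nu\in\mathbb C$, put $d=\mu((\operatorname{Re}\nu)b+(\operatorname{Im}\nu)c-\theta h)$ and
$$B=\sigma(cb^\top-bc^\top)+e_7d^\top-de_7^\top .$$
With $D=i\sigma Z(q)-\mu\nu q_7$, this skew-symmetric matrix acts by
$$Bq=(\operatorname{Re}D)\,b+(\operatorname{Im}D)\,c+\mu\theta q_7\,h+\mu\big(\nu\cdot Z(q)-\theta a(q)\big)e_7 .\tag{5}$$

Two *starter* actions, $8$ and $9$, load the regret vector. Given a segment $q(s)=(1-s)q(0)+sq(1)$ in $\mathbb R^8_+$, set
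$$A=\begin{pmatrix}B&q(0)&q(1)\\-q(0)^\top&0&0\\-q(1)^\top&0&0\end{pmatrix},\qquad z^1=(1-s)e_8+se_9 .\tag{6}$$
Then $q^2=(q(s),0,0)$. We identify vectors that vanish on the starters with their core parts. Appendix A chooses the parameters and the segment.

### 4.3 A planar model

After division by the amplitude, the dynamics will be close to a fixed-step projected method on $\mathbb C\times\mathbb R$. Define
$$G(Q,g)=\big(i\sigma Q-\mu\nu g,\ \mu(\nu\cdot Q-\theta)\big),\qquad \Pi(Q,g)=\big(Q+[-1-\operatorname{Re}Q]_+,\ [g]_+\big).$$
The model has a carried point $X_t=(Q_t,g_t)$ and a played point $Y_t=(P_t,\pi_t)$, with
$$Y_t=\begin{cases}\Pi(X_t+G(X_t))&\text{extragradient},\\ \Pi(X_t+G(Y_{t-1}))&\text{optimistic},\end{cases}\qquad X_{t+1}=\Pi(X_t+G(Y_t)).\tag{7}$$

## 5 Last-Iterate Lower Bounds

### 5.1 One game for all admissible rates

**Theorem 5.1 (Realization of rates).** *Fix either IREG-PRM⁺ or IRO-PRM⁺. There is a skew-symmetric $10\times10$ matrix $A$ with the following property. For every admissible $(\beta_t)$, there are $s\in[0,1]$ and $C\ge1$ such that the run from $x^1=y^1=(1-s)e_8+se_9$ satisfies*
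$$C^{-1}\beta_t\le\mathrm{Gap}_t\le C\beta_t\qquad\text{for all }t\ge1 .$$

By scale invariance, the entries of $A$ can be taken in $[-1,1]$. Since the gap is Lipschitz, the lower bound also applies to the distance from the equilibrium set.

**Corollary 5.2 (Sharpness).** *The following hold in the game of Theorem 5.1.*

1. *For each $\xi\in(1/2,1]$, some run has $\mathrm{Gap}_t=\Theta(t^{-\xi})$. Some run has $\mathrm{Gap}_t=\Theta(1/(\sqrt t\log(t+1)))$, and hence cumulative gap $\Theta(\sqrt T/\log T)$.*
2. *Let $(\beta_t)$ be positive and nonincreasing. Some run has $\min_{t\le T}\mathrm{Gap}_t=\Omega(\beta_T)$ if and only if $\sum_t\beta_t^2<\infty$.*
3. *For every positive $\psi_T\to0$, some run has*
$$\limsup_{T}\frac{\sum_{t\le T}\mathrm{Gap}_t}{\psi_T\sqrt T}=\limsup_T\frac{\min_{t\le T}\mathrm{Gap}_t}{\psi_T/\sqrt T}=\infty .$$
4. *For every positive $\psi_t\to0$, some run has $\limsup_t\mathrm{Gap}_t/\psi_t=\infty$.*

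Thus the cumulative gap of each run is $o(\sqrt T)$, but no single function of order $o(\sqrt T)$ bounds all runs, even with run-dependent constants.

### 5.2 Uniform initialization

**Theorem 5.3.** *For either dynamics and every admissible $(\beta_t)$, there is a skew-symmetric $9\times9$ game, depending on $(\beta_t)$, whose run from uniform strategies has $\mathrm{Gap}_t=\Theta(\beta_t)$.*

### 5.3 Proof sketch of Theorem 5.1

Complete proofs are in Appendices A and B.

**(1) A sustained oscillation.** For $\sigma$ just above the stability threshold, the model has a periodic orbit, of period four or six depending on the prediction. The wall clips one prediction per period and never clips an update. The orbit has exactly one unstable direction.

**(2) Prescribing when the pump is played.** We put the threshold $\theta$ just beyond this orbit. A trajectory that leaves along the unstable direction eventually plays the pump, which can send it back. The initial condition can therefore select any sufficiently sparse schedule of pump periods.

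**(3) From the schedule to the rate.** The gap is comparable to $a_t=a(q^t)$, which obeys the exact identity
$$a_{t+1}=a_t+\mu\theta\|h\|_2^2\,z^t_7-\varepsilon(1-9\varepsilon)\,\delta_t .\tag{8}$$
Since $\delta_t=\Theta(a_t^2)$, an ordinary round adds $\Theta(1)$ to $1/a_t$. A pump round shrinks $1/a_t$ by a constant factor. Pumping about once every $1/\beta_t$ rounds gives $a_t=\Theta(\beta_t)$.

**(4) The step size stays large.** The total drift of the regret vector is controlled by $\sum_t a_t^2$. Square summability lets us keep this sum small, so the model remains accurate forever.

## 6 Conclusion

For both dynamics, square summability is the exact limit on nonincreasing lower bounds, already in one game with ten actions. This rules out an unconditional linear rate and any smaller exponent in the cumulative-gap bound.

The result is an existence theorem in exact arithmetic, and we do not compute numerical payoffs. The runs are finely tuned and approach equilibria at which the wall and the pump are unused best responses. It remains open how slow convergence can be on a positive-measure set of initial strategies.

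## A Proofs for Theorem 5.1

### A.1 Additional notation

In the model (7), let $R_t$ be the value of $P_t$ before projection. Thus $P_t=R_t+\kappa_t$, where $\kappa_t=[-1-\operatorname{Re}R_t]_+$. The *pump arguments* of round $t$ are the two numbers whose positive parts define $\pi_t$ and $g_{t+1}$.

A model state is *idle* if $g_t=0$ and, in the optimistic case, also $\pi_{t-1}=0$. Idle states form a real vector space $W$, with coordinate $Q_t$ in the extragradient case and coordinates $(Q_t,P_{t-1})$ in the optimistic case. We put $(n,n_*)=(4,2)$ and $(n,n_*)=(6,1)$ in these two cases, respectively.

### A.2 Proof of Theorem 5.1

We choose the model parameters first, then $\varepsilon$, and then an initial amplitude $\alpha$. None of them depends on $(\beta_t)$. Two lemmas supply the model parameters.

**Lemma A.1 (Return map).** *There are $\sigma,\theta_0>0$, $\nu\in\mathbb C$, vectors $S^*,v\in W$, a linear map $M:W\to W$, and a linear functional $\ell:W\to\mathbb R$ with the following properties.*

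*(i) $M$ has a simple eigenvalue $\Lambda>1$, and its other eigenvalues lie in the open unit disc. If $E$ is the spectral projection for $\Lambda$, then*
$$\chi:=-\ell(Ev)>0,\qquad \sup_{j\ge0}\ell\big(M^j(I-E)v\big)<\chi/\Lambda^2 .$$

*(ii) For every $\mu>0$, there are $\rho,m_0>0$ such that the following holds whenever $\theta=\theta_0+\tau$, $\tau\in[0,1]$, and $\|w\|\le\rho$. The model started at $S^*+w$ at time $0$ is in the idle state $S^*+F(w)$ at time $n$, where*
$$F(w)=Mw+\mu^2[\ell(w)-\tau]_+\,v .$$
*Moreover, $\kappa_0>0$, $\operatorname{Re}Q_t\ge-1+m_0$ for $0\le t\le n$, and*
$$|P_t-Q_t|\ge m_0,\qquad \sigma|P_t|-\mu(|\nu|+\theta)\pi_t\ge m_0\qquad(0\le t<n).\tag{9}$$
*All pump arguments in these rounds are at most $-m_0$, except that of $\pi_{n_*}$ and, in the optimistic case, that of $g_1$. Each exceptional argument equals $\mu(\ell(w)-\tau)$ or $2\mu(\ell(w)-\tau)$.*

Given $N_0$, a *schedule* is a sequence of integers $j_1<j_2<\cdots$ with $j_1\ge N_0$ and $j_{k+1}-j_k\ge N_0$. Given also $m_1>0$, call $w_j\in W$ *correct* if $\|w_j\|\le\rho$ and
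$$\ell(w_j)-\tau\ge m_1\ \text{ when $j$ is scheduled},\qquad \ell(w_j)-\tau\le-m_1\ \text{ otherwise}.$$

**Lemma A.2 (Prescribed schedules).** *There are $\mu,m_1,\eta>0$, $\tau\in(0,1]$, an integer $N_0$, and an affine map $w_0:[0,1]\to W$ with the following property. Fix a schedule. Suppose that, for each $j$, a continuous function $w_{j+1}$ is defined on the set of $s$ where $w_0(s),\dots,w_j(s)$ are correct, and satisfies $\|w_{j+1}-F(w_j)\|\le\eta$ there. Then there is an $s$ for which every $w_j(s)$ is correct.*

**The starters.** Let $Q_0(s),P_0(s)$ be the values in the first model round from $S^*+w_0(s)$. They are affine in $s$, and $\operatorname{Re}P_0=-1$, because $\kappa_0>0$. Define $\phi(s)\in\mathbb R^8$ as follows:

- Set $\phi_0=(1+\operatorname{Re}Q_0)/(1+9\varepsilon^2)>0$ and $\phi_6=\phi_7=0$.
- Let $(\phi_1,\phi_2,\phi_3)$ be the unique vector with zero sum whose contribution to $Z(\phi)$ is $P_0/2$.
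- Let $(\phi_4,\phi_5)$ be the unique pair that makes $Z(\phi)=Q_0$.

Then $\phi$ is affine in $s$, and $a(\phi)=1$ by (4). For small $\alpha>0$, put
$$\zeta=\alpha^{2/3},\qquad \bar q=(0,\tfrac13,\tfrac13,\tfrac13,\zeta,\zeta,2\zeta,0),\qquad q(s)=\bar q+\alpha\phi(s).$$
We take $\alpha$ small enough that $\alpha\|\phi(s)\|_2\le\zeta/2$ for all $s$, so that $q(s)\ge0$. This defines the game (6). Since $Z(\bar q)=a(\bar q)=0$, we have $Z(q^2)=\alpha Q_0$ and $a_2=\alpha$.

**Comparison with the model.** Period $j\ge0$ consists of the $n$ rounds beginning at $t=2+nj$. It *starts safely* if, at this $t$,
$$0<a_t\le5\alpha,\qquad \|q^t-\bar q\|_2\le\zeta/2 .$$
For $j\ge1$ and the same $t$, define $w_j$ by
$$S^*+w_j=\frac{Z(q^t)}{a_t}\qquad\text{or}\qquad S^*+w_j=\Big(\frac{Z(q^t)}{a_t},\frac{Z(p^{t-1})}{a_{t-1}}\Big),$$
according to the prediction. It is continuous in $s$ wherever the denominators are positive. The *pump rounds* of a schedule are $t_k=2+nj_k+n_*$.

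**Lemma A.3 (Tracking).** *Fix a sufficiently small $\varepsilon$. The following holds for all sufficiently small $\alpha$. Suppose that $w_0,\dots,w_j$ are correct and that periods $0,\dots,j$ start safely. Then $w_{j+1}$ is defined and $\|w_{j+1}-F(w_j)\|\le\eta$. In each round $t$ of these periods:*

*(i) The starters are not played and keep zero regret. The update of $q^t$ clips none of the coordinates $0,\dots,6$.*

*(ii) $a_{t+1}/a_t\in[1/2,2]$ and $|Z(q^{t+1})|+q_7^{t+1}=O(a_t)$.*

*(iii) $\mathrm{Gap}_t=\Theta(a_t)$. Also $\delta_2=O(\alpha)$, and $\delta_t=\Theta(a_t^2)$ if $t\ge3$.*

*(iv) $z_7^t=\Theta(a_t)$ in a pump round, and $z_7^t=0$ otherwise.*

*The implied constants do not depend on $\alpha$, $s$, $j$, or the schedule.*

Fix this $\varepsilon$. By (i), (2), (5), and $h_7=0$, identity (8) holds in every round covered by the lemma. Put $H_t=1/a_t$. By (ii)–(iv), there are $c_1,c_2>0$ and $\vartheta\in(0,1)$, independent of small $\alpha$, such that for $t\ge3$,
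$$\begin{aligned}c_1\le H_{t+1}-H_t&\le c_2&&\text{outside pump rounds},\\ H_t/2\le H_{t+1}&\le\vartheta H_t&&\text{in pump rounds}.\end{aligned}\tag{10}$$

**The schedule.** Let $(\beta_t)$ be admissible. After multiplying it by a constant, we may assume that the increments of $1/\beta_t$ have absolute value at most $L_0=(1-\vartheta)/4$. Choose a large $t_1\equiv2+n_*\pmod n$, and set
$$N_k=n\big\lceil 1/(n\beta_{t_k})\big\rceil,\qquad t_{k+1}=t_k+N_k\qquad(k\ge1).$$
Since $\beta_t\to0$, a large $t_1$ makes these the pump rounds of a schedule and ensures $n\le L_0N_k$ for all $k\ge1$. It follows that
$$|1/\beta_t-N_k|\le2L_0N_k\quad(t_k\le t\le t_{k+1}),\qquad \tfrac{1+\vartheta}{2}N_k\le N_{k+1}\le2N_k .\tag{11}$$

**Correct periods start safely.** Period $0$ starts safely. Suppose that Lemma A.3 applies to all periods ending before a round $T=2+nj$. We show that period $j$ starts safely. All estimates in this step concern $t\le T$.

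Only one pump round precedes $t_2$, and $H_3\ge1/(2\alpha)$. For small $\alpha$, (10) therefore gives
$$H_t\ge\tfrac12\big(H_3+c_1(t-4)\big)\ge\frac1{5\alpha}+\frac{c_1(t-3)}2\qquad(3\le t\le t_2).$$
For $k\ge2$ and $t_k<t\le t_{k+1}$, (10) and (11) give
$$H_t\ge\frac{H_{t_k}}2\ge\frac{c_1(N_{k-1}-1)}2\ge\frac{c_1N_k}8\ge\frac{c_1}{12\beta_t}.\tag{12}$$
Take $t_1$ so large that the numbers $12\beta_t/c_1$, for $t\ge t_1$, are at most $\alpha$ and have squares summing to at most $\alpha$. Then $0<a_t\le5\alpha$ and $\sum_{2\le t<T}\delta_t=O(\alpha)$, with a constant independent of $(\beta_t)$.

On the coordinates $0,\dots,6$, equations (2) and (5) show that
$$q^T-q^2-\Big(\sum_{2\le t<T}\delta_t\Big)\mathbf 1\ \in\ \operatorname{span}(b,c,h).$$
By Lemma A.3(ii), this vector has inner product $O(\alpha)$ with each of the fixed orthogonal vectors $b,c,h$. Its norm is therefore $O(\alpha)$. Also $q_7^T=O(\alpha)$. Hence $\|q^T-\bar q\|_2=O(\alpha)$, which is at most $\zeta/2$ for small $\alpha$. This completes the induction. The restrictions on $\alpha$ do not involve $(\beta_t)$, so one game serves all sequences.

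**The rate.** The hypothesis of Lemma A.2 now holds. Choose $s$ with every $w_j(s)$ correct. Then (10) and (12) hold for all time. Moreover, $H_{t_{k+1}}\le\vartheta H_{t_k}+c_2N_k$, so (11) gives
$$\frac{H_{t_{k+1}}}{N_{k+1}}\le\frac{2\vartheta}{1+\vartheta}\,\frac{H_{t_k}}{N_k}+2c_2 .$$
Thus $H_{t_k}/N_k$ is bounded. For $t_k\le t\le t_{k+1}$ we obtain $H_t\le H_{t_k}+c_2N_k=O(1/\beta_t)$. With (12) and Lemma A.3(iii), this proves $\mathrm{Gap}_t=\Theta(\beta_t)$ for $t>t_2$. The finitely many earlier gaps are positive, including $\mathrm{Gap}_1=2\max_jq(s)_j$, so they can be absorbed into $C$. ∎

### A.3 Proof of Lemma A.1

Let $\sigma_c=1$ in the extragradient case and $\sigma_c=1/\sqrt3$ in the optimistic case. First hold the pump coordinates at zero. For $\sigma$ slightly above $\sigma_c$, we construct an $n$-periodic orbit, with initial state $S^*$, and a direction $\nu$ such that:

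- **(a)** $\kappa_0>0$, and $\operatorname{Re}R_t>-1$ for $0<t<n$. For all $t$, we have $\operatorname{Re}Q_t>-1$, $P_t\ne0$, and $P_t\ne Q_t$.
- **(b)** Among the positions at which $G$ is evaluated in one period, $Q\mapsto\nu\cdot Q$ has a unique maximizer, with value $\theta_0>0$. The maximizer is $Q_2$ in the extragradient case and $P_0$ in the optimistic case.

By (a), the pump-free period map is affine near $S^*$. Let $M$ be its linear part. Let $\ell(w)$ be the change in $\nu\cdot Q_2$, respectively $\nu\cdot P_0$, caused by a small initial displacement $w$.

Now restore the pump. By (b), for small $w$ the only pump coordinates that can be positive are
$$\pi_2=\mu[\ell(w)-\tau]_+,\qquad\text{respectively}\qquad g_1=\mu[\ell(w)-\tau]_+,\quad\pi_1=2g_1 .$$
They are $O(\|w\|)$ uniformly in $\tau$, so the other strict inequalities persist when $\rho$ is small. Their effect on the state at time $n$ is $\mu^2[\ell(w)-\tau]_+v$, with $v$ independent of $\mu$ and $\tau$. This proves (ii).

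For (i), we show that $M,v,\ell$ extend continuously to $\sigma_c$, that $M$ is smooth there, and that:

- **(c)** At $\sigma_c$, the eigenvalue $\Lambda=1$ is simple, the others lie in the open unit disc, $d\Lambda/d\sigma>0$, and $\sup_{j\ge0}\ell(M^jv)<0$.

At $\sigma_c$ we then have $M^jv\to Ev$, so $\chi>0$ and $\sup_j\ell(M^j(I-E)v)<\chi$. The powers $M^j(I-E)$ decay geometrically, uniformly near $\sigma_c$, so this supremum is continuous in $\sigma$. Hence (i) holds slightly above $\sigma_c$. It remains to verify (a)–(c).

**Extragradient prediction.** Use $R=(1+i\sigma)Q$ as the coordinate on $W$, and put $\lambda=1-\sigma^2+i\sigma$. Without the pump,
$$R_{t+1}=\lambda R_t+(\lambda-1)\kappa_t .$$
A $4$-periodic orbit clipped only at time $0$ is given by
$$R_0=\kappa_0\Psi,\qquad \kappa_0=-\frac1{1+\operatorname{Re}\Psi},\qquad \Psi=\frac{\lambda^3(\lambda-1)}{1-\lambda^4},$$
provided (a) holds. At $\sigma=1$ we have $\lambda=i$ and $d(\lambda^4)/d\sigma=4+8i$. Therefore $(\sigma-1)\Psi\to-(3-i)/20$. So $\kappa_0$ tends to zero through positive values as $\sigma\downarrow1$, and
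$$R_t,\,P_t\to i^t(-1+i/3),\qquad Q_t\to i^t(-1+2i)/3 .$$
These limits give (a).

Take $\nu=(1-i(\sigma-1))Q_2$, so that $\theta_0=|Q_2|^2$. Since $P_2=(1+i\sigma)Q_2$ and $P_1=P_2/\lambda$,
$$\frac{\nu\cdot P_2}{\theta_0}=1-\sigma(\sigma-1)<1,\qquad \frac{\nu\cdot P_1}{\theta_0}=\frac{1+(\sigma-1)\sigma^3}{1+(\sigma-1)(\sigma^3+\sigma^2)}<1 .$$
The corresponding ratios for $Q_0,Q_1,Q_3,P_0,P_3$ tend to $-1,0,0,-1,-1$. This gives (b).

The return map has
$$Mw=\lambda^4w-\lambda^3(\lambda-1)\operatorname{Re}w,\qquad v=-\lambda(1+i\sigma)\nu .$$
Put $L(w)=\operatorname{Im}w-\operatorname{Re}w$. At $\sigma=1$ we have $Mw=iL(w)$. The eigenvalues are $1$ and $0$, and the eigenvalue $1$ has right eigenvector $i$ and left eigenfunctional $L$. Thus
$$d\Lambda/d\sigma=L\big((4+8i)i\big)=12 .$$
At $\sigma=1$, the displacement of $Q_2$ is $-Mw/(1+i)$, and $\nu=-R_0/(1+i)$. Hence $\ell=L/6$ and $v=iR_0=-1/3-i$. It follows that $\ell(M^jv)=-1/9$ for every $j\ge0$, which gives (c).

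**Optimistic prediction.** Put $f_t=i\sigma\kappa_t-\mu\nu\pi_t$. While the wall does not clip the update,
$$Q_{t+1}=Q_t+i\sigma R_t+f_t,\qquad R_{t+1}=Q_t+2i\sigma R_t+2f_t .$$
The linear part has eigenvalues $\lambda_{1,2}=\frac12+i\big(\sigma\pm\sqrt{\sigma^2-1/4}\big)$ and eigenvectors $(\lambda_k-2i\sigma,1)$. Use the coefficients $(R^{(1)},R^{(2)})$ in this basis as coordinates on $W$. Then $R=R^{(1)}+R^{(2)}$ and
$$R^{(k)}_{t+1}=\lambda_kR^{(k)}_t+\xi_kf_t,$$
where $\xi_1,\xi_2$ are the coefficients of $(1,2)$. At $\sigma_c$,
$$\lambda_1=e^{i\pi/3},\qquad \lambda_2=e^{i\pi/6}/\sqrt3,\qquad \xi_1=3,\qquad \xi_2=-1,\qquad d\lambda_1/d\sigma=3i .$$

The candidate $6$-periodic orbit has
$$R_0^{(k)}=\kappa_0\Psi_k,\qquad \kappa_0=-\frac1{1+\operatorname{Re}(\Psi_1+\Psi_2)},\qquad \Psi_k=\frac{i\sigma\xi_k\lambda_k^5}{1-\lambda_k^6}.$$
As $\sigma\downarrow\sigma_c$, we have $(\sigma-\sigma_c)\Psi_1\to-\sigma_c/6$, while $\Psi_2$ stays bounded. So $\kappa_0$ tends to zero through positive values, and
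$$R_t,\,P_t\to-e^{i\pi t/3},\qquad |Q_t|\to1/\sqrt3 .$$
This gives (a). Take $\nu=-1+i\sqrt3/6$. The values $\nu\cdot P_t$ for $t=0,\dots,5$ tend to $1,\frac14,-\frac34,-1,-\frac14,\frac34$, which gives (b).

The return map has
$$(Mw)^{(k)}=\lambda_k^6w^{(k)}-i\sigma\xi_k\lambda_k^5\operatorname{Re}\big(w^{(1)}+w^{(2)}\big),\qquad v^{(k)}=-2\nu\xi_k\lambda_k^4 .$$
Write $w^{(k)}=x_k+i\sqrt3\,y_k$ and $S=x_1+x_2$. Since $\operatorname{Re}P_0=-1$ is fixed, $\ell(w)=(y_1+y_2)/2$. At $\sigma_c$, the map $M$ is
$$x_1\mapsto-\frac{x_1+3x_2}2,\qquad x_2\mapsto-\frac{x_1+3x_2}{54},\qquad y_1\mapsto y_1-\frac S2,\qquad y_2\mapsto-\frac{y_2+S/2}{27}.$$
Its eigenvalues are $0,-\frac59,1,-\frac1{27}$. The eigenvalue $1$ has right eigenvector $(i\sqrt3,0)$ and left eigenfunctional $L=y_1-x_1/3$. Hence
$$d\Lambda/d\sigma=L\big(-18\sqrt3\,e^{-i\pi/3},\,0\big)=12\sqrt3 .$$

At $\sigma_c$, the vector $v$ has $(x_1,y_1,x_2,y_2)=(-\frac92,-\frac52,\frac1{18},-\frac7{54})$, so $L(v)=-1$. For $j\ge1$, the vector $M^jv$ has $x_1=\frac{13}6(-\frac59)^{j-1}$ and $x_2=x_1/27$. Thus, for all $j\ge0$,
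$$y_1=-1+x_1/3\le-\tfrac5{18},\qquad |S|\le\tfrac92 .$$
Induction gives $|y_2|\le\frac16$, because $(\frac16+\frac94)/27<\frac16$. Therefore $\ell(M^jv)\le-\frac1{18}$ for all $j\ge0$, which gives (c). ∎

### A.4 Proof of Lemma A.2

Let $w_+=-Ev/\chi$, so that $Mw_+=\Lambda w_+$ and $\ell(w_+)=1$. Decompose $w=Uw_++w^-$, with $w^-=(I-E)w$. All norms on $W$ are equivalent, so we may take the norm in Lemma A.1 to be $|U|+\|w^-\|$, with $M$ contracting the stable part by a factor $\lambda_-<1$.

**A homoclinic orbit.** Choose $\mu$ so that $K=\mu^2\chi>\Lambda^2/(\Lambda-1)$. This fixes $\rho$. Put
$$U_*=\frac{\tau K}{K-\Lambda},\qquad \hat w=\frac{\Lambda U_*}{\chi}(I-E)v .$$
Then $U_*/\Lambda<\tau<U_*$, and for $U\ge\tau$,
$$F(Uw_+)=\hat w+(U-U_*)\big(-(K-\Lambda)w_++\mu^2(I-E)v\big).\tag{13}$$
By Lemma A.1(i), $\ell\le U_*/\Lambda$ on the set
$$\Gamma=\{Uw_+:0\le U\le U_*/\Lambda\}\cup\{M^j\hat w:j\ge0\}.$$

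**Constants.** Choose $\tau$ so small that $U_*$ and $\|\hat w\|$ are at most $\rho/2$. Set $m_1=\frac12\min\{U_*-\tau,\ \tau-U_*/\Lambda\}$. There is a $\rho_1>0$ such that points within $2\rho_1$ of $\Gamma$ are correct at unscheduled indices, and points within $2\rho_1$ of $U_*w_+$ are correct at scheduled indices.

Choose $\rho_2\in(0,\rho_1]$ with $\mu^2\rho_2\|(I-E)v\|\le\rho_1/2$. Put
$$\bar U=\min\{\rho_1,(K-\Lambda)\rho_2/2\},\qquad w_0(s)=(2s-1)\bar Uw_+ .$$
Fix $J\ge1$ with $\Lambda^{-J}(U_*+\rho_2)\le\bar U$. We require $\eta\le\min\{(1-\lambda_-)\rho_1,(\Lambda-1)\bar U\}$, and restrict $\eta$ and $N_0$ further below.

We repeatedly use a consequence of the intermediate value theorem. If a continuous real function maps a compact interval over another compact interval, then it maps some compact subinterval exactly onto it.

Call a compact interval $I\subseteq[0,1]$ *ready at $j$* if three conditions hold on $I$:

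- $w_0,\dots,w_{j-1}$ are correct.
- $w_j^-$ is within $\rho_1$ of $0$ or of $\hat w$.
- The unstable coordinate $U_j$ has range exactly $[-\bar U,\bar U]$.

The interval $[0,1]$ is ready at $0$. Suppose that $I$ is ready at $j$, where $j=0$ or $j-1$ is scheduled. Let $j'$ be the next scheduled index. We find a subinterval that is ready at $j'+1$.

**Waiting.** The point $w_j$ is within $2\rho_1$ of $\Gamma$. It is therefore correct, and $F(w_j)=Mw_j$. By the bound on $\eta$, the range of $U_{j+1}$ covers $[-\bar U,\bar U]$, and $w_{j+1}^-$ stays within $\rho_1$ of the corresponding point on the orbit of $0$ or $\hat w$. Pass to a subinterval on which the range is exactly $[-\bar U,\bar U]$, and repeat up to index $j'-J$. At that index,
$$\|w^-_{j'-J}\|\le\eta':=\lambda_-^{N_0-1-J}\rho+\frac{\eta}{1-\lambda_-}.$$

**Pumping.** Pass to a subinterval on which $U:=\Lambda^JU_{j'-J}$ has range exactly $[U_*-\rho_2,U_*+\rho_2]$. The points $\Lambda^{-k}Uw_+$ for $1\le k\le J$ lie within $\rho_1$ of $\Gamma$. Hence
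$$\Lambda^{-J}Uw_+,\ \dots,\ \Lambda^{-1}Uw_+,\ Uw_+,\ F(Uw_+)$$
is an orbit of $F$. Since $F$ is Lipschitz, each of $w_{j'-J},\dots,w_{j'+1}$ is within $C_J\eta'$ of the corresponding point, as long as its predecessors are correct. Here $C_J$ depends only on $F$ and $J$.

Choose $N_0>J+1$ large and $\eta$ small enough that $C_J\eta'\le\min\{\rho_1/2,\bar U\}$. By induction, all points through $w_{j'}$ are correct. By (13), $w^-_{j'+1}$ is within $\rho_1$ of $\hat w$, and the range of $U_{j'+1}$ covers $[-\bar U,\bar U]$. Some subinterval is therefore ready at $j'+1$.

The resulting nested compact intervals have a common point $s$. ∎

### A.5 Proof of Lemma A.3

Put $\omega=\varepsilon^2+\alpha^{1/3}$ and $|q|_*=|Z(q)|+|a(q)|+|q_7|$. Until the gap estimate at the end, all implied constants are also independent of $\varepsilon$. By (5),
$$\|Bq\|_2=O(|q|_*),\qquad |p^\top Bq|=O(|p|_*|q|_*),\qquad |q|_*=O(\|q\|_2).\tag{14}$$
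We compare the model with the normalized variables
$$\widehat X_t=(Z(q^t),q_7^t)/a_t,\qquad \widehat Y_t=(Z(p^t),p_7^t)/a_t .$$

**One round.** Apart from round $2$ of IRO-PRM⁺, the prediction is $A\tilde z$, where $\tilde z=q^t/\|q^t\|_1$ or $\tilde z=z^{t-1}$. Suppose that $q^t$ and $\tilde z$ are supported on the core and that, for a fixed $K_0$,
$$0<a_t\le6\alpha,\qquad \|q^t-\bar q\|_2\le3\zeta/4,\qquad \|\tilde z-\bar q\|_2\le1/10,\qquad |q^t|_*,\,|\tilde z|_*\le K_0a_t .\tag{15}$$

First compute the round on the core alone. Monotonicity of the norm places $\gamma_t$ between the smallest and largest coordinates of $B\tilde z$. Hence $\|p^t-q^t\|_2=O(a_t)$. Equations (3) and (14) then give
$$\delta_t=O(a_t^2),\qquad \gamma_t=(z^t)^\top B\tilde z-\delta_t=O(a_t^2),\qquad \|q^{t+1}-q^t\|_2=O(a_t).$$
For small $\alpha$, the predicted and realized utilities of each starter are below $-1/4$. The starters are thus clipped in both steps, and the core computation is the true round. Coordinates $1,\dots,6$ of $q^t$ are at least $\zeta/4$, and $\alpha/\zeta\to0$, so these coordinates are not clipped.

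Let $r$ be either of the two core vectors inside the positive parts in (2). Since $\|h\|_2^2=O(\varepsilon^2)$, equation (5) gives $a(r)=a_t(1+O(\omega))$. By (4), clipping the wall adds the amount
$$\kappa=\frac{[-a(r)-\operatorname{Re}Z(r)]_+}{1+9\varepsilon^2}=O(a_t)$$
to $r_0$. This adds $\kappa$ to $Z(r)$ and $9\varepsilon^2\kappa$ to $a(r)$. Clipping the pump changes neither. Consequently,
$$\frac{a(p^t)}{a_t},\quad \frac{a_{t+1}}{a_t},\quad \|p^t\|_1,\quad \|q^t\|_1\qquad\text{are all }1+O(\omega).\tag{16}$$
The constants in (16) depend only on $K_0$ and the model parameters, so they do not accumulate over time.

Now divide (2) by $a_t$ and use (5), the formula for $\kappa$, and (16). For IRO-PRM⁺, also use (16) from the preceding round. We obtain the model equations (7) for $\widehat Y_t$ and $\widehat X_{t+1}$, with additive error $O(\omega)$. The same error bound holds for the normalized vectors before clipping.

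**Round 2 of IRO-PRM⁺.** Here $m^2=q^2$. For $|\gamma-1/3|\le1/6$ and small $\alpha$, the vector $[2q^2-\gamma\mathbf 1]_+$ is supported on actions $1,2,3$, with entries $2/3-\gamma+2\alpha\phi_j$. Since $\phi_1+\phi_2+\phi_3=0$, the equal-norm condition reads
$$3(2/3-\gamma)^2=1/3+O(\zeta^2).$$
Thus $\gamma_2=1/3+O(\zeta^2)$. By the definition of $\phi$ and (4),
$$Z(p^2)=\alpha P_0,\qquad a(p^2)=\alpha,\qquad p_7^2=0 .$$
So $\widehat Y_2$ is exactly the first played point of the model. Also $\|p^2-q^2\|_2=O(\zeta)$, which gives $\delta_2=O(\zeta^2)=O(\alpha\omega)$. The preceding analysis of the update, including (16), therefore applies to this round too.

**One period.** Model trajectories over one period from $\|w\|\le\rho$ are uniformly bounded. Fix $K_0$ larger than twice a bound on $1+|Q|+|g|$ over all their carried and played points $(Q,g)$, including $Y_{-1}$.

Consider a period that starts safely, in an idle state, with correct $w_j$. The model is Lipschitz and the period has at most six rounds. Induction over these rounds shows that, for small $\omega$, (15) persists and the normalized run stays within $O(\omega)$ of the model run from $S^*+w_j$.

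Every pump argument of this model run has absolute value at least $\min\{m_0,\mu m_1\}$, and its carried points stay at least $m_0$ from the wall. For small $\omega$, the true run therefore has the same signs. Pump coordinates that vanish in the model vanish exactly in the true run, the pump is played with probability $\Theta(a_t)$ in a pump round, and the wall clips no update. The next period again starts in an idle state, and $\|w_{j+1}-F(w_j)\|=O(\omega)\le\eta$. Induction over periods proves this bound together with (i), (ii), and (iv).

**The shift and the gap.** By (9), $|Z(p^t)-Z(q^t)|\ge m_0a_t/2$. Equation (3) then gives $\delta_t=\Omega(a_t^2)$. The upper bounds on $\delta_t$ were proved above.

The starters have negative utility, so (14) gives $\mathrm{Gap}_t=O(a_t)$. On actions $1,2,3$ we have $h=-b$. By (5), their utilities are
$$\varepsilon(\operatorname{Re}D')(1,1,-2)+\tfrac12(\operatorname{Im}D')(1,-1,0),\qquad D'=i\sigma Z(z^t)-\mu(\nu+\theta)z_7^t .$$
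By (9), $|D'|\ge m_0a_t/2$. These three utilities sum to zero and have Euclidean norm $\Omega(\varepsilon a_t)$, so the largest is $\Omega(\varepsilon a_t)$. Since $\varepsilon$ is fixed, this proves (iii). ∎

## B Proofs of the Consequences

### B.1 Proof of Corollary 5.2

(1) The stated sequences are admissible.

(2) Necessity follows from the upper bound (1). For sufficiency, let $S_t=\sum_{j\le t}\beta_j$ and $\bar\beta_t=S_t/t$. This sequence is nonincreasing and dominates $\beta_t$. Hardy's inequality gives $\sum_t\bar\beta_t^2\le4\sum_t\beta_t^2$. Moreover,
$$0\le1/\bar\beta_{t+1}-1/\bar\beta_t\le1/S_t\le1/\beta_1 .$$
Thus $(\bar\beta_t)$ is admissible, and Theorem 5.1 applies to it.

(3) Choose $T_1<T_2<\cdots$ with $\sum_kk\psi_{T_k}<\infty$, and put
$$\beta_t=\sum_{k:\,T_k\ge t}k\psi_{T_k}/\sqrt{T_k}.$$
This sequence is positive and nonincreasing. By the triangle inequality, its $\ell_2$ norm is at most $\sum_kk\psi_{T_k}$. Since $\beta_{T_k}\ge k\psi_{T_k}/\sqrt{T_k}$, part (2) gives the claim for the best iterate. The cumulative gap is at least $T$ times the best-iterate gap.

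(4) With the same $T_k$, let $D_k=1/(k\psi_{T_k})$ and define
$$1/\beta_t=\min_k\big(D_k+|t-T_k|\big).$$
The right side is positive and $1$-Lipschitz in $t$. Also $\sum_t\beta_t^2\le\sum_k(D_k^{-2}+2D_k^{-1})<\infty$. So $(\beta_t)$ is admissible and $\beta_{T_k}\ge k\psi_{T_k}$. Apply Theorem 5.1. ∎

### B.2 Proof of Theorem 5.3

Take $B$ and $q(s)$ from the run constructed for $(\beta_t)$, and put
$$f=9q(s)-B\mathbf 1,\qquad A'=\begin{pmatrix}B&f\\-f^\top&0\end{pmatrix}.$$
Uniform play in $A'$ gives the utility vector $(q(s),-\|q(s)\|_1)$. Hence $q^2=(q(s),0)$ and $\mathrm{Gap}_1>0$. In round $2$ of IRO-PRM⁺, the extra action has a negative prediction and the shift is positive, so it is not played.

Let $z$ be any played or normalized regret vector of the constructed run in a round $t\ge2$. Against $z$, the extra action has utility
$$-\langle f,z\rangle=-9\langle q(s),z\rangle-\langle\mathbf 1,Bz\rangle=-3+O(\zeta).$$
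It is therefore clipped in every remaining prediction and update, as the two starters were. By induction, the two runs agree on the core from round $2$ onward and have the same gaps there. ∎
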